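\documentclass[a4paper, 12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\ig}{\operatorname{IG}}
\newcommand{\g}{\operatorname{G}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of posterior contraction\\ for Poisson point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit Bayesian estimation of a Poisson intensity function from $n$
independent realisations of the process, under a prior on piecewise constant
functions. Gugushvili, van der Meulen, Schauer and Spreij showed that with
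independent gamma coefficients the posterior contracts in $L_2$ at the rate
$n^{-h/(2h+1)}$ around an $h$-H\"older intensity, $0<h\le1$. We give a shorter
proof of their theorem. One integration by parts bounds the posterior mean
squared error by twice the squared error of the ordinary histogram, plus a
deterministic remainder. The rate then follows from the mean and variance of a
Poisson count.

The argument does not require the posterior mean or variance to be computed.
It therefore gives the same rate for the gamma Markov chain prior with
non-random hyperparameters, where the posterior has no closed form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The simplest way to estimate the intensity of a Poisson point process is to
count its points in bins. \cite{gmss18} studied two Bayesian versions of this
idea, in which the heights over the bins are either independent gamma variables
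or form a gamma Markov chain. Their main theorem states that the first version
attains the optimal posterior contraction rate, with no logarithmic factor. In
this paper we prove that theorem by a shorter route, which covers the second
version as well.

\subsection{Setting}

The data $X^{(n)}=(X_1,\ldots,X_n)$ consist of independent Poisson point
processes on $[0,T]$ with a common unknown intensity function $\lambda_0$; see
\cite{kingman93} for background. In particular, the total number of observed
points in a Borel set $B$ is Poisson distributed with mean
$n\int_B\lambda_0(x)\dd x$. We ask how fast the posterior concentrates around
$\lambda_0$ as $n\to\infty$.

\subsection{Literature overview}
\label{subsec:literature}

The closest work is \cite{gmss18} itself, whose proof is the simplest earlier
one known to us. It identifies the posterior by conjugacy and uses the formulae
for its mean and variance. The risk is then split three times: at the posterior
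mean, at a step function approximating $\lambda_0$, and at the expectation of
the posterior mean. This leaves four terms, which are bounded separately. Three
of them make up a preliminary theorem on the posterior mean. A similar strategy
is used for diffusion coefficients in \cite{gmss17}, and this line of work is
surveyed in \cite{belomestny23}.

Contraction rates for other priors on intensity functions are derived in
\cite{belitser15}, \cite{kirichenko15} and \cite{donnet17}, by general methods
based on tests and prior mass. \cite{castillo21} use multiscale techniques to
treat hazard functions under histogram priors with independent or dependent
gamma heights. These approaches have a wider scope than ours and need
considerably more machinery.

Our only tool is classical. Integration by parts against a gamma density is a
Stein-type identity, see \cite{hudson78}, and \cite{diaconis79} apply the same
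device to conjugate posteriors. The idea of extracting contraction rates from
the derivative of the log-posterior also has precedents: \cite{mou19} do so for
finite-dimensional parameters through the Langevin diffusion, and \cite{rosa26}
uses integration by parts in a study of semiparametric Bernstein--von Mises
theorems. For the frequentist histogram estimator of an intensity function, see
\cite{henderson03}.

\subsection{Our contribution}

We compare the posterior directly with the ordinary histogram. The comparison,
Lemma~\ref{lem:key}, holds for every dataset and is proved by differentiating
one product. After it, the only probabilistic calculation left is the mean
squared error of a Poisson count. The formulae for the posterior moments, the
posterior bias-variance decomposition and the approximating step function are
not needed. The theorem on the posterior mean turns from a prerequisite into a
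consequence.

The original proof is already elementary, so the gain lies in the number of
steps and in how little has to be known about the posterior. The second point
has a concrete use. \cite{gmss18} name frequentist asymptotics for the gamma
Markov chain prior as a direction for future research. For non-random
hyperparameters, our proof yields the contraction rate once the derivative of
that prior has been computed.

\subsection{Structure of the paper}

Section~\ref{sec:indep} states the comparison with the histogram and the
contraction theorem. Section~\ref{sec:gmc} extends both to the gamma Markov
chain prior, and Section~\ref{sec:discussion} comments on the limits of the
method. All proofs are in Appendix~\ref{appendix}. The first two of them form
the complete proof of the main theorem.

\subsection{Notation}

We write $a_n\lesssim b_n$ if the ratio $a_n/b_n$ is bounded, and
$a_n\asymp b_n$ if its reciprocal is bounded too. The norm of $L_2[0,T]$ is
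$\|\cdot\|_2$. For $\alpha,\beta>0$, the laws $\g(\alpha,\beta)$ and
$\ig(\alpha,\beta)$ have densities on $(0,\infty)$ proportional to
$u^{\alpha-1}e^{-\beta u}$ and $u^{-\alpha-1}e^{-\beta/u}$, respectively. A
prior $\Pi_N$ has posterior $\Pi_N(\cdot\mid X^{(n)})$, posterior expectation
$\ee_{\Pi_N}[\,\cdot\mid X^{(n)}]$ and posterior mean
$\hat\lambda(x)=\ee_{\Pi_N}[\lambda(x)\mid X^{(n)}]$. The symbol $\ee$ without a
subscript refers to the law of the data under $\lambda_0$.

\section{Independent gamma prior}
\label{sec:indep}

The model and the three assumptions of this section are those of \cite{gmss18}.

\subsection{Likelihood}

\begin{assump}
\label{assump:bins}
The interval $[0,T]$ is partitioned into consecutive intervals
$B_1,\ldots,B_N$, called bins, of common length $\Delta=T/N$.
\end{assump}

The candidate intensities are
\[
\lambda=\sum_{k=1}^N\psi_k\ind_{B_k},
\qquad \psi=(\psi_1,\ldots,\psi_N)\in(0,\infty)^N.
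\]
Put $m=n\Delta$ and let $H_k=\sum_{j=1}^nX_j(B_k)$ be the number of observed
points in $B_k$. The ordinary histogram has height $H_k/m$ over this bin.

Relative to the unit rate Poisson process, a Poisson process $X$ with intensity
$\lambda$ has density
$\exp(\int_0^T\log\lambda\dd X-\int_0^T(\lambda-1)\dd x)$; see Theorem~1.3 in
\cite{kutoyants98}. Multiplying over the $n$ observations gives the likelihood
\begin{equation}
\label{eq:lik}
L(X^{(n)};\lambda)\propto\prod_{k=1}^N\psi_k^{H_k}e^{-m\psi_k}.
\end{equation}

\subsection{Prior}

\begin{assump}
\label{assump:prior}
Under $\Pi_N$, the heights $\psi_1,\ldots,\psi_N$ are independent with law
$\g(\alpha,\beta)$, where $\alpha,\beta>0$ are fixed.
\end{assump}

\subsection{Posterior}

The following lemma says that whenever the histogram is close to a number $c$,
so is the posterior. It makes no reference to how the data were generated.

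\begin{lemma}
\label{lem:key}
Under Assumptions \ref{assump:bins} and \ref{assump:prior}, for every $k$ and
every $c\ge0$,
\begin{equation}
\label{eq:key}
\ee_{\Pi_N}\bigl[(\psi_k-c)^2\mid X^{(n)}\bigr]
\le 2\Bigl(\frac{H_k}{m}-c\Bigr)^2+\frac{2c}{m}
+\frac{2(1+\alpha+\beta c)^2}{m^2}.
\end{equation}
\end{lemma}

Since $c$ is arbitrary, we may take $c=\lambda_0(x)$ for each $x\in B_k$
separately. This is why no piecewise constant approximation of $\lambda_0$ has
to be introduced.

\subsection{Bayesian asymptotics}

\begin{assump}
\label{assump:holder}
For some $L>0$ and $0<h\le1$, the function $\lambda_0\colon[0,T]\to(0,\infty)$
satisfies $|\lambda_0(x)-\lambda_0(y)|\le L|x-y|^h$ for all $x,y\in[0,T]$.
\end{assump}

In the next statement, \eqref{eq:post} is the main theorem of \cite{gmss18},
their Theorem~2, and \eqref{eq:mean} is their Theorem~1.

\begin{thm}
\label{thm:main}
Suppose that Assumptions \ref{assump:bins}--\ref{assump:holder} hold,
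$N\asymp n^{1/(2h+1)}$ and $\varepsilon_n\asymp n^{-h/(2h+1)}$. Then, whenever
$M_n\to\infty$,
\begin{equation}
\label{eq:post}
\ee\bigl[\Pi_N(\|\lambda-\lambda_0\|_2\ge M_n\varepsilon_n\mid X^{(n)})\bigr]
\lesssim M_n^{-2}\to0.
\end{equation}
Moreover,
\begin{equation}
\label{eq:mean}
\ee\bigl[\|\hat\lambda-\lambda_0\|_2^2\bigr]\lesssim n^{-2h/(2h+1)}.
\end{equation}
\end{thm}

Both assertions come from the explicit bound \eqref{eq:risk} below, which is
valid at every point $x$ and for all $n$ and $N$.

\begin{rem}
The proof of \eqref{eq:risk} involves only the bin containing $x$. For bins of
unequal lengths $\Delta_k$, the bound therefore holds on $B_k$ with
$\Delta=\Delta_k$ and $m=n\Delta_k$. Hence Theorem~\ref{thm:main} remains true
if $\Delta_k\asymp1/N$ uniformly in $k$.
\end{rem}

\section{Gamma Markov chain prior}
\label{sec:gmc}

The second prior of \cite{gmss18}, which builds on \cite{cemgil07}, links
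neighbouring heights through latent variables $\zeta_2,\ldots,\zeta_N$. The
sequence $\psi_1,\zeta_2,\psi_2,\ldots,\zeta_N,\psi_N$ is a Markov chain with
\begin{equation}
\label{eq:gmc}
\psi_1\sim\g(\alpha_1,\beta_1),\quad
\zeta_k\mid\psi_{k-1}\sim\ig(\alpha_\zeta,\alpha_\zeta\psi_{k-1}),\quad
\psi_k\mid\zeta_k\sim\g(\alpha_\psi,\alpha_\psi/\zeta_k).
\end{equation}
We take the four hyperparameters to be positive and non-random. Although this
prior is not conjugate, the comparison with the histogram carries over.

\begin{lemma}
\label{lem:gmc}
Under Assumption \ref{assump:bins} and the prior \eqref{eq:gmc}, inequality
\eqref{eq:key} holds for every $k$ and $c\ge0$, with
$\alpha=\alpha_1+\alpha_\zeta+\alpha_\psi$ and $\beta=\beta_1$.
\end{lemma}

\begin{thm}
\label{thm:gmc}
Theorem \ref{thm:main} remains true when Assumption \ref{assump:prior} is
replaced by \eqref{eq:gmc}. The hyperparameters may be fixed, or may depend on
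$n$ subject to
\[
\alpha_1+\beta_1+\alpha_\zeta+\alpha_\psi\lesssim n^{h/(2h+1)}.
\]
\end{thm}

\section{Discussion}
\label{sec:discussion}

Both priors give the same rate for the same reason. On the scale of
$\log\psi_k$, the log-likelihood has derivative $H_k-m\psi_k$, which pulls
$\psi_k$ towards the histogram with strength $m$. With fixed hyperparameters,
either prior adds only a term of order $1+\psi_k$, and this is negligible as
$m\to\infty$.

Like the original theorem, our results require $N$ to be chosen according to
the smoothness $h$. Theorem~\ref{thm:gmc} does not cover the hierarchical
procedure used in the data examples of \cite{gmss18}, where
$\alpha_\zeta=\alpha_\psi$ receives a prior of its own. Nor does it explain the
insensitivity to $N$ observed there, since a comparison with the histogram
cannot detect the benefit of smoothing across bins.

\appendix
\section{Proofs of the technical results}
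\label{appendix}

\begin{proof}[Proof of Lemma \ref{lem:key}]
By \eqref{eq:lik} and Bayes' formula, the posterior density of $\psi_k$ is
$p(u)\propto u^{\alpha+H_k-1}e^{-(m+\beta)u}$. Thus $up(u)$ vanishes at zero,
decays exponentially at infinity, and satisfies
\begin{equation}
\label{eq:score}
(up(u))'=\bigl(\alpha+H_k-(m+\beta)u\bigr)p(u).
\end{equation}
Put $v=u-c$ and $D=(H_k-mc)+(1+\alpha-\beta c)$. The product rule and the
inequality $Dv\le D^2/(2m)+mv^2/2$ give
\begin{equation}
\label{eq:product}
(v\,up(u))'=\bigl(c+Dv-(m+\beta)v^2\bigr)p(u)
\le\Bigl(c+\frac{D^2}{2m}-\frac{m}{2}v^2\Bigr)p(u).
\end{equation}
The left-hand side integrates to zero over $(0,\infty)$. Hence
$\int v^2p\le\int(2c/m+D^2/m^2)\,p$, and \eqref{eq:key} follows from
$D^2\le2(H_k-mc)^2+2(1+\alpha+\beta c)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K=\max\lambda_0$, fix $x\in B_k$ and put $c=\lambda_0(x)$. The count $H_k$
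is Poisson with mean $m\mu$, where $\mu$ is the average of $\lambda_0$ over
$B_k$. As $\mu\le K$ and $|\mu-c|\le L\Delta^h$, we have
$\ee[(H_k/m-c)^2]=\mu/m+(\mu-c)^2\le K/m+L^2\Delta^{2h}$. Taking expectations in
\eqref{eq:key} therefore yields
\begin{equation}
\label{eq:risk}
\ee\Bigl[\ee_{\Pi_N}\bigl[(\lambda(x)-\lambda_0(x))^2\mid X^{(n)}\bigr]\Bigr]
\le2L^2\Delta^{2h}+\frac{4K}{m}+\frac{2(1+\alpha+\beta K)^2}{m^2}.
\end{equation}
The choice of $N$ gives $\Delta^{2h}\asymp1/m\asymp\varepsilon_n^2$. Integrating
over $x$, we get
$\ee[\ee_{\Pi_N}[\|\lambda-\lambda_0\|_2^2\mid X^{(n)}]]\lesssim\varepsilon_n^2$.
This implies \eqref{eq:post} by Markov's inequality and \eqref{eq:mean} by
Jensen's inequality.
\end{proof}

\begin{rem}
In the conjugate case, Lemma~\ref{lem:key} can be checked against the gamma
moments used in \cite{gmss18}. They show that the left-hand side of
\eqref{eq:key} equals $c/(m+\beta)+D(D-1)/(m+\beta)^2$, which also implies the
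lemma, since $D(D-1)\le(D-\tfrac12)^2$. The next proof has no such formula to
rely on. It uses the fact that \eqref{eq:product} is a pointwise consequence of
\eqref{eq:score}, and so stays valid when $\alpha$ is a function of $u$.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:gmc}]
Integrating out $\zeta_j$ in \eqref{eq:gmc} shows that the density of $\psi_j$
given $\psi_{j-1}$ is a constant multiple of
\[
\frac{\psi_{j-1}^{\alpha_\zeta}\psi_j^{\alpha_\psi-1}}
{(\alpha_\zeta\psi_{j-1}+\alpha_\psi\psi_j)^{\alpha_\zeta+\alpha_\psi}}
=\frac{f(\psi_j/\psi_{j-1})}{\psi_j},
\qquad
f(r)=\frac{r^{\alpha_\psi}}{(\alpha_\zeta+\alpha_\psi r)^{\alpha_\zeta+\alpha_\psi}}.
\]
The function $f$ is bounded on $(0,\infty)$, and
\[
g(r):=\frac{rf'(r)}{f(r)}
=\alpha_\psi-(\alpha_\zeta+\alpha_\psi)
\frac{\alpha_\psi r}{\alpha_\zeta+\alpha_\psi r}
\in[-\alpha_\zeta,\alpha_\psi].
\]
By \eqref{eq:lik}, the posterior density of $\psi$ is proportional to
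\[
\psi_1^{\alpha_1}e^{-\beta_1\psi_1}
\prod_{j=2}^Nf(\psi_j/\psi_{j-1})\prod_{j=1}^N\psi_j^{H_j-1}e^{-m\psi_j}.
\]
Let $p$ be the density of $u=\psi_k$ given the data and the other heights. Then
$up(u)$ decays exponentially at infinity. It also vanishes at zero, being
$O(u^{\alpha_1})$ for $k=1$ and $O(u^{\alpha_\psi})$ for $k\ge2$. Write
$g_j=g(\psi_j/\psi_{j-1})$ for $2\le j\le N$, and $g_1=g_{N+1}=0$. Logarithmic
differentiation gives \eqref{eq:score} with $\alpha$ and $\beta$ replaced by
\[
a(u)=\alpha_1\ind_{\{k=1\}}+g_k-g_{k+1}
\qquad\text{and}\qquad
b=\beta_1\ind_{\{k=1\}}.
\]
Hence \eqref{eq:product} holds with $b$ in place of $\beta$ and with
$D=(H_k-mc)+(1+a(u)-bc)$. For $\alpha,\beta$ as in the statement of the lemma we
have $|a(u)|\le\alpha$ and $0\le b\le\beta$, so that again
$D^2\le2(H_k-mc)^2+2(1+\alpha+\beta c)^2$ for all $u$. Integrating
\eqref{eq:product} over $(0,\infty)$ proves \eqref{eq:key} conditionally on the
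other heights. Its right-hand side does not depend on them, so averaging over
them completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gmc}]
The proof of Theorem~\ref{thm:main} uses the prior only through \eqref{eq:key}.
Thus \eqref{eq:risk} holds with $\alpha,\beta$ as in Lemma~\ref{lem:gmc}. The
growth condition gives $(1+\alpha+\beta K)^2\lesssim n^{2h/(2h+1)}\asymp m$, so
the right-hand side of \eqref{eq:risk} is still $O(\varepsilon_n^2)$, and we
conclude as before.
\end{proof}

\end{document}
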